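# Encoding Arbitrary Communication Problems as Norm Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Which metric spaces have efficient protocols for estimating distances? We show that for every fixed approximation factor $\alpha\ge3$, this question contains the general problem of randomized two-party communication complexity, even for norms.

Given a function $f$ with values in $[1,K]$ on a finite domain $X\times Y$, we construct a norm within a factor $K$ of a Euclidean one. Approximating the norm and approximating $f$ have the same sketching complexity and the same two-way complexity. The losses are a factor $\mathrm{poly}(K)$, factors polylogarithmic in the cost, and a constant factor in the approximation. Bounded-round complexity is preserved similarly, with one extra message.

These norms have very large dimension. A second construction gives metrics, though not norms, on strings of polynomial length. It realizes the bounded-round query complexity of any function $\{0,1\}^\ell\to[1,K]$ up to a factor $\mathrm{poly}(K,\log\ell)$.

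Both constructions yield an exponential round hierarchy and an exponential quantum advantage for distance estimation. The separations persist when the weaker protocol is allowed any prescribed constant approximation.

## 1 Introduction

Alice and Bob hold points $x$ and $y$ of a known metric space, and must decide whether $d(x,y)\le r$ or $d(x,y)>\alpha r$. This *distance estimation* problem underlies sketching, streaming and near neighbor search. Andoni and Krauthgamer [AK08] proposed its communication complexity as a measure of the complexity of the space, and took up a question from [McG06, Question 5].

**Question:** *Which metric spaces have efficient distance estimation protocols?*

They also asked whether the answer changes when interaction is allowed [AK08, Appendix A, Problem 1]. One may hope that distances are better behaved than arbitrary functions, so that efficient protocols always have a simple geometric explanation.

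**The Triangle Inequality.** For small approximation factors there is no such hope. Any $f:X\times Y\to[1,3]$ becomes a metric on $X\sqcup Y$ if distinct points on the same side are put at distance 2 (compare [AK08, footnote 1]). Beyond the factor 3 this encoding fails, because $d(x,y)\le d(x,y')+d(y',x')+d(x',y)$. Moreover, an efficient protocol for a space must handle every pair of points at every threshold. For a norm, this includes all linear combinations of the vectors used in an encoding.

**Characterization by Embeddings.** These constraints do have strong consequences. Andoni, Krauthgamer and Razenshteyn [AKR15] proved that a finite-dimensional norm with an $s$-bit protocol of approximation $\alpha$ embeds into $\ell_{0.9}$ with distortion $O(s\alpha)$. By [Ind06], it then has a constant-size sketch with approximation $O(s\alpha)$. Khot and Naor [KN18] showed that this embedding theorem does not extend to general metrics.

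The loss of the factor $s$ leaves open what happens when the approximation is held fixed. For example, does a norm with a polylogarithmic interactive protocol for approximation 3 have a polylogarithmic sketch for approximation 1000?

### 1.1 Our Results

We first show that norms realize every communication problem (Theorem 2.1). Let $f$ be a total Boolean function with randomized communication complexity $R(f)$, and fix an integer $K\ge8$. We construct a norm whose two-way complexity lies between $\Omega(R(f))$ and $\tilde O(R(f)+1)$ for every approximation in $[3,K/2)$. The same norm matches the sketching complexity of $f$ in this sense, and its bounded-round complexity up to one extra message. So a characterization of the norms with efficient protocols at a given approximation would characterize the functions with efficient protocols.

The upper bound hides a factor $\mathrm{poly}(K)$. Some dependence on $K$ is necessary: by [AKR15], a 3-approximation with $o(K)$ bits would give an $o(K)$-approximation with $O(1)$ bits.

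The dimension of this norm is enormous, so the theorem says little about complexity as a function of dimension. Our second construction addresses this for general metrics (Theorem 3.1). From any $W:\{0,1\}^\ell\to[1,K]$ it produces a metric on strings of length $\mathrm{poly}(\ell,K)$. For every $k$ at once, the $k$-message complexity of the metric matches the $k$-round query complexity of $W$. The losses are $1+\varepsilon$ in approximation and $\mathrm{poly}(K,\log\ell,1/\varepsilon)$ in cost.

Known separations then transfer to distance estimation, as shown in Table 1. In particular, sketching and two-way protocols can be exponentially far apart, which answers the second half of [AK08, Problem 1]. The lower bounds hold for arbitrary protocols, with no linearity assumption.

| Result | Space | Protocol, approximation 3 | Lower bound, approximation $<K/2$ |
|---|---|---|---|
| Theorem 2.1 | a norm, for any Boolean $f$ | $\tilde O(R(f)+1)$, two-way | $\Omega(R(f))$, two-way |
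| Corollary 4.1 | a norm, or a metric on $\mathrm{poly}(n)$ bits | $\mathrm{polylog}\,n$, $k+1$ messages | $\Omega(n)$, $k$ messages |
| Corollary 4.2 | a norm, or a metric on $\mathrm{poly}(n)$ bits | $\mathrm{polylog}\,n$, quantum | $\tilde\Omega(n^{1/4})$, classical two-way |

Table 1: Consequences for constant $K$ and $k$.

### 1.2 Techniques and Earlier Work

In both constructions, an input $u$ is represented by a random codeword, and moving along that codeword has length $W(u)$. The distance of the code prevents shortcuts. A protocol recognizes short combinations of codewords by local testing and decoding. Codes were used in a related way by Canonne and Gur [CG18] to transfer separations to property testing.

The randomness in the codeword ensures that a few of its symbols reveal nothing that the players could not produce themselves. This idea comes from secret sharing [Sha79] and zero-knowledge PCPs [KPT97].

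The main difficulty is that a protocol may depend on all the symbols. For norms, we prove that on noisy inputs any protocol can be replaced by one of the same form and cost that reads boundedly many coordinates (Lemma 2.4). The proof uses the Lindeberg method, as in [MOO10]. The closest statements we know are dimension reductions for non-interactive simulation from i.i.d. sources [DMN18, GKR18].

For metrics, we prove a lifting theorem whose gadget is an edge of a high-girth expander (Lemma 3.3). It follows the density-restoring method of Göös, Pitassi and Watson [GPW17], and the treatment of conditioning by Chattopadhyay et al. [CFK+19]. Their theorems do not apply directly, because our gadget is supported on a sparse set of pairs.

### 1.3 Preliminaries

Protocols use public coins and err with probability at most $1/3$. In a *$k$-message protocol* the players alternately send at most $k$ nonempty self-delimiting messages. Either player may be designated to start, and the recipient of the last message answers. We use $k=0$ for sketching (simultaneous messages to a referee) and $k=\infty$ for two-way protocols.

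For $f:X\times Y\to[0,\infty)$, let $C_k(f,\alpha)$ be the supremum over $r>0$ of the number of bits needed to distinguish $f(x,y)\le r$ from $f(x,y)>\alpha r$. For a metric space $\mathcal M$, write $C_k(\mathcal M,\alpha)=C_k(d_{\mathcal M},\alpha)$.

For $W:\{0,1\}^\ell\to[1,K]$, define $Q_k(W,\alpha)$ in the same way for randomized algorithms that query bits in $k$ rounds. Put $W^\oplus(a,b)=W(a\oplus b)$. Throughout, $K,\ell\ge2$ are integers. We use two simple facts.

**Thresholds to estimates.** Run amplified decision algorithms for $W$ in parallel at the thresholds $1,1+\varepsilon,(1+\varepsilon)^2,\dots$, up to the first one exceeding $K$. Then $\alpha$ times the least accepted threshold lies in $[W,(1+\varepsilon)\alpha W]$.

**Rounds to messages.** Suppose that either player can let the other read a data item by sending $b$ bits, and that items have at most $b$ bits. Then $T$ reads in $k$ rounds take $k$ messages and $O(bT)$ bits. Each message carries the answers to the previous round and the sender's data for the current round.

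## 2 Norms with Prescribed Communication Complexity

**Theorem 2.1.** *Let $X,Y$ be finite and $f:X\times Y\to[1,K]$. There is a finite-dimensional normed space $Z$, whose norm is within a factor $K$ of a Euclidean norm, such that the following hold for all $\alpha\ge1$ and $0\le k\le\infty$. Write $s=C_k(f,\alpha)+2$.*

*(a) $C_k(f,2\alpha)\le O(C_k(Z,\alpha))$.*

*(b) If $k\in\{0,\infty\}$, then $C_k(Z,3\alpha)\le s\cdot\mathrm{poly}(K,\log s)$.*

*(c) If $1\le k<\infty$, then $C_{k+1}(Z,3\alpha)\le ks\cdot\mathrm{poly}(K,\log s)$.*

We derive it from a version that loses no message.

**Proposition 2.2.** *For every $W:\mathbb F_2^\ell\to[1,K]$ there is a finite-dimensional normed space $Z$, within a factor $K$ of Euclidean, such that for all $\alpha\ge 1$:*

*(a) $C_k(W^\oplus,2\alpha)\le O(C_k(Z,\alpha))$ for all $0\le k\le\infty$.*

*(b) Suppose that for every $r$, a randomized algorithm distinguishes $W\le r$ from $W>\alpha r$ with $s\ge2$ parity queries in $k\ge1$ rounds. Then $C_k(Z,\max\{3,2\alpha\})\le s\cdot\mathrm{poly}(K,\log s)$. For $k=1$ the protocol is a sketch.*

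*Proof of Theorem 2.1.* On $\mathbb F_2^X\times\mathbb F_2^Y$ define $W(e_x,e_y)=f(x,y)$ for pairs of unit vectors, and $W=K$ elsewhere. Then $f$ is a restriction of $W^\oplus$, which gives (a).

A vector $v$ is a unit vector exactly when its parity is 1 and $vv^T=\mathrm{diag}(v)$. The second condition is tested by comparing $\langle a,v\rangle\langle b,v\rangle$ with $\langle a\wedge b,v\rangle$ for random $a,b$. So $O(1)$ nonadaptive parity queries test, with one-sided error, whether the input has the form $(e_x,e_y)$.

On such an input, any Boolean function of $x$ alone or of $y$ alone is one parity query. A sketch for $f$ is therefore simulated in one round, and a two-way protocol bit by bit. A $k$-message protocol is simulated with $s$ queries per message and one more round for the answer. Now apply Proposition 2.2(b). $\square$

### 2.1 The Norm

Let $\varepsilon=c/K$ for a small absolute constant $c$. Let $N$ be the least power of 2 with $N\ge\varepsilon^{-8}$. An integer $t$, depending only on $\ell$ and $K$, is chosen in Section 2.2. Take a field $\mathbb F$ of characteristic 2 with $|\mathbb F|>\max\{2^\ell,Nt\}$, and regard $\mathbb F_2^\ell$ as an additive subgroup of it.

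An *item* is a polynomial $w$ over $\mathbb F$ of degree at most $t$ with $w(0)\in\mathbb F_2^\ell$. Its weight is $W(w)=W(w(0))$. The items form a vector space over $\mathbb F_2$.

For $j=(\xi,b)\in(\mathbb F\setminus\{0\})\times\mathbb F$, the *tag* $h_j(w)\in[N]$ consists of the first $\log_2N$ bits of $b\,w(\xi)$. It is $\mathbb F_2$-linear in $w$. Two distinct items have equal tags for at most a fraction $t/(|\mathbb F|-1)+1/N\le2/N$ of the indices $j$.

Let $\Omega$ be the set of tuples $(j,\lambda,\tau,\sigma)$, where $\lambda$ is an $\mathbb F_2$-linear functional on items, $\tau\in[N]$ and $\sigma\in\mathbb F_2$. Give $\Omega$ the uniform measure of total mass $2N$. Inner products and $\|\cdot\|_2$ refer to this measure. Define the sets
$$T_w=\{\tau=h_j(w),\ \sigma=\lambda(w)\},\qquad \bar T_w=\{\tau=h_j(w),\ \sigma\ne\lambda(w)\},$$
which we identify with their indicator functions. They are disjoint and have measure 1. For $w\ne w'$,
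$$\langle T_w+\bar T_w,\ T_{w'}+\bar T_{w'}\rangle\le4/N.\tag{1}$$

For nonnegative coefficients $\gamma=(\gamma_w)$ write $T_\gamma=\sum_w\gamma_wT_w$. The space $Z$ is $\mathbb R^\Omega$ with
$$\|z\|=\min_{\gamma\ge0}\Big\{\sum_wW(w)\gamma_w+K\big\|(|z|-T_\gamma)_+\big\|_2\Big\}.$$

**Lemma 2.3.** *This is a norm, $\|z\|_2\le\|z\|\le K\|z\|_2$, and $\|T_w\|=W(w)$ for every item $w$.*

*Proof.* Homogeneity is clear. The triangle inequality follows by adding the optimal coefficients. The choice $\gamma=0$ gives the upper bound. The lower bound holds because $|z|\le T_\gamma+(|z|-T_\gamma)_+$ and $\|T_w\|_2=1\le W(w)$.

Clearly $\|T_w\|\le W(w)$. Conversely, let $e=(T_w-T_\gamma)_+$. Taking the inner product of $T_w\le T_\gamma+e$ with $T_w$ gives
$$1\le\gamma_w+\frac4N\sum_{w'\ne w}\gamma_{w'}+\|e\|_2.$$
Multiply by $W(w)$ and use $W(w)\le K\le N/4$. $\square$

### 2.2 The Lower Bound

The point of the next lemma is that $t$ does not depend on $|\Omega|$.

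**Lemma 2.4.** *For every $q\in\mathbb N$ and $\eta\in(0,1/2)$ there is $t=t(q,\eta)$ with the following property. Let $\Omega$ be any finite set and $A,B:\{0,1\}^\Omega\to[q]$. There is a random triple $(S,A',B')$, where $S\subseteq\Omega$, $|S|\le t$, and $A',B'$ are randomized maps $\{0,1\}^S\to[q]$, such that for every $z\in\{0,1\}^\Omega$ the pairs*
$$\big(A(x),\,B(x\oplus z\oplus e)\big)\qquad\text{and}\qquad\big(A'(x'),\,B'(x'\oplus z_S)\big)$$
*are within total variation distance $1/100$. Here $x,x'$ are uniform, and the bits of $e$ are independent with mean $\eta$.*

*Proof.* In this proof $\|\cdot\|_2$ is the $L_2$ norm on the cube. Identify $[q]$ with the vertices of the probability simplex $\Delta\subset\mathbb R^q$. For $p=(F,G):\{0,1\}^\Omega\to\mathbb R^q\times\mathbb R^q$, put
$$\Lambda_z(p)=\mathbb E_x\,F(x)\otimes G(x\oplus z)=\sum_I\hat F(I)\otimes\hat G(I)\,\chi_I(z).$$
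By Cauchy–Schwarz, $\Lambda_z$ is $O(1)$-Lipschitz on the ball $\|p\|_2\le\sqrt2$. If $p$ takes values in $\Delta^2$, then $\Lambda_z(p)$ is the joint law of independent samples from $F(x)$ and $G(x\oplus z)$.

Let $\rho=\sqrt{1-2\eta}$, and obtain $p_0$ from $(A,B)$ by multiplying each Fourier coefficient by $\rho^{|I|}$. It is an average of translates of $(A,B)$, so it takes values in $\Delta^2$. The first pair in the lemma has law $\Lambda_z(p_0)$. Truncate $p_0$ to degree $d$, which changes it by at most $\sqrt2\rho^d$ in $L_2$, and call the result $p$.

**Removing variables.** We modify $p$ randomly. We maintain a set $S$ of kept variables and a set $U$ of unprocessed ones, such that $p$ depends only on $S\cup U$. Initially $S=\emptyset$ and $U=\Omega$. For $L\subseteq U$ let
$$m(L)=\sum_{I\cap L\ne\emptyset}|\hat p(I)|^2,$$
which is subadditive in $L$. Fix a small $\nu>0$, and repeat the following until $U$ is empty.

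1. If some $i\in U$ has $m(\{i\})\ge\nu$, put $L=\{i\}$ and move $i$ from $U$ to $S$.
2. Otherwise, choose greedily $L\subseteq U$ with $m(L)\le2\nu$ and either $m(L)\ge\nu$ or $L=U$. Write $p=a+\sum_{\emptyset\ne I\subseteq L}b_I\chi_I$, where $a$ and the $b_I$ do not depend on the variables in $L$. Choose one $I$ with probability $\pi_I=\|b_I\|_2^2/m(L)$, and replace $p$ by
$$p'=a+b_I\chi_I/\sqrt{\pi_I}.$$
Add $I$ to $S$ and remove $L$ from $U$. If $m(L)=0$, just remove $L$.

Each step preserves $\|p\|_2$, keeps the degree at most $d$, and adds at most $d$ variables to $S$. It preserves in expectation the tensor square of every Fourier coefficient, and hence every $\Lambda_z(p)$.

The quantity $\sum_I|I\cap U|\,|\hat p(I)|^2$ starts at most $2d$, and each step decreases it by at least $m(L)$ in expectation. Since $m(L)\ge\nu$ in every step but the last, the expected number of steps is at most $2d/\nu+1$.

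**Staying near the simplex.** The function $\mathrm{dist}(\cdot,\Delta^2)^2$ has a 2-Lipschitz gradient. Convolve it with a smooth symmetric bump of radius $\omega$. The result $\psi$ differs from it by at most $\omega^2$, and has third derivatives $O_{q,\omega}(1)$.

In a step of the second kind, put $D=p-a$ and $D'=p'-a$. Condition on the variables outside $L$, and average over those in $L$ and over $I$. Both $D$ and $D'$ then have mean zero and second moment $\sum_Ib_I\otimes b_I$.

Both are polynomials of degree at most $d$ with squared $L_2$ norm $m(L)\le2\nu$. By Bonami's inequality $\|g\|_4\le3^{d/2}\|g\|_2$ for degree-$d$ polynomials [O'D14], their third absolute moments are $O_{q,d}(\nu^{3/2})$. Taylor expansion around $a$ now gives
$$|\mathbb E\psi(p')-\mathbb E\psi(p)|=O_{q,d,\omega}(\nu^{3/2}).$$
Summing over the steps, the final polynomial $p^*$ satisfies
$$\mathbb E\,\mathrm{dist}(p^*,\Delta^2)^2\le2\rho^{2d}+2\omega^2+O_{q,d,\omega}(\sqrt\nu).$$

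Choose $d$, then $\omega$, then $\nu$ to make this sufficiently small in terms of $q$. Project $p^*$ pointwise onto $\Delta^2$, and let $A',B'$ sample from its two components. By the Lipschitz bound, the resulting law is within $1/200$ of $\Lambda_z(p_0)$ for every $z$.

Finally, $\mathbb E|S|\le d(2d/\nu+1)$. Let $t$ be at least 200 times this bound, and replace the outcomes with $|S|>t$ by constant maps. $\square$

*Proof of Proposition 2.2(a).* It suffices to consider protocols for $Z$ with at most $2\ell$ bits, since that many bits solve any problem about $W^\oplus$. Once the coins are fixed, a player's input selects one of at most $q=q(\ell)$ strategies, meaning rules for what to send or answer after each history. Put $\eta=1/(3200NK^2)$ and $t=t(q,\eta)$.

Given $u$, choose a uniform item $w$ with $w(0)=u$. Let $x\in\{0,1\}^\Omega$ be uniform and $y=x\oplus T_w\oplus e$, with $e$ as in Lemma 2.4. Then $|x-y|$ differs from $T_w$ only on the support of $e$, whose expected measure is $2N\eta$. By Lemma 2.3 and Markov's inequality,
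$$\big|\,\|x-y\|-W(u)\big|\le1/4$$
with probability at least $0.99$. So a protocol for $Z$ with threshold $5r/4$ and approximation $\alpha$ distinguishes $W(u)\le r$ from $W(u)>2\alpha r$, with error at most $1/3+0.01$.

Now let Alice hold $a$ and Bob hold $b$, with $u=a\oplus b$. They fix the coins of this protocol, which determines their strategy maps $A,B$. They publicly sample $(S,A',B')$ from Lemma 2.4.

The coordinates in $S$ involve at most $t$ evaluation points $\xi$. Extend these to a set $\Xi$ of exactly $t$ nonzero points, and publicly choose a uniform $v\in\mathbb F^\Xi$. Alice interpolates the item $w_A$ with $w_A(0)=a$ and $w_A|_\Xi=v$. Bob interpolates $w_B$ with $w_B(0)=b$ and $w_B|_\Xi=0$. The item $w=w_A+w_B$ is uniform subject to $w(0)=u$, and is independent of $(S,A',B')$.

Every tag $h_j(w)$ relevant to $S$ is determined by $v$, and is therefore public. Moreover,
$$T_w(j,\lambda,\tau,\sigma)=\mathbf 1[\tau=h_j(w)]\cdot\big(1+\sigma+\lambda(w_A)+\lambda(w_B)\big)\pmod2.$$
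Thus the players hold XOR shares of $T_w|_S$. Adding the same public uniform string to both shares gives them $x'$ and $x'\oplus T_w|_S$.

They apply $A'$ and $B'$ and play the resulting strategies. This protocol has the same form and cost as the original one, and error at most $1/3+0.02$. A constant number of parallel repetitions completes the proof. $\square$

### 2.3 The Protocol

Put $g=|z|$ and $g_1=\min\{g,1\}$. Call an item $w$ *visible* if $\langle g_1^2,T_w-\bar T_w\rangle\ge\varepsilon^4$. Visible items can be found by list decoding. The next lemma shows that the other items can be ignored.

**Lemma 2.5.** *If $\|z\|\le1$, there is $\gamma'\ge0$ with $\sum\gamma'_w\le1$, supported on at most $\varepsilon^{-2}$ visible items, such that for all $\beta\ge2$,*
$$\beta\sum_wW(w)\gamma'_w+K\|(g-T_{\gamma'})_+\|_2\le\beta+O(K\varepsilon).$$

*Proof.* Let $\gamma$ be optimal for $z$, and let $e=(g-T_\gamma)_+$. Then $\sum\gamma_w\le1$, so $T_\gamma\le1$. Let $H=\{w:\gamma_w\ge\varepsilon^2\}$ and $e_0=\sum_{w\notin H}\gamma_wT_w$. We have $|H|\le\varepsilon^{-2}$, and by (1), $\|e_0\|_2^2\le\varepsilon^2+4/N$.

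Let $H_0$ be the set of invisible items in $H$. Let $\gamma'$ be the restriction of $\gamma$ to $H\setminus H_0$, and put $A=\bigcup_{w\in H_0}T_w$. Off $A$ we have $T_{\gamma'}=T_\gamma-e_0$, and everywhere $g\le g_1+e$. Hence
$$(g-T_{\gamma'})_+\le e+e_0+g_1\mathbf 1_A.$$

Let $E$ be the set of points lying in $T_w\cup\bar T_w$ for two different $w\in H$. By (1) its measure is at most $4\varepsilon^4$. Off $E$, the sets $\bar T_w$ with $w\in H$ are disjoint and meet no $T_{w'}$ with $w'\in H$, so $g\le e+e_0$ on them. By invisibility,
$$\|g_1\mathbf 1_A\|_2^2\le\sum_{w\in H_0}\big(\langle g_1^2,\bar T_w\rangle+\varepsilon^4\big)\le\|e+e_0\|_2^2+5\varepsilon^2.$$
Therefore $\|(g-T_{\gamma'})_+\|_2\le2\|e\|_2+O(\varepsilon)$, and the lemma follows from the optimality of $\gamma$. $\square$

We also need a standard combination of [GL89] and [BLR93], proved in Appendix B.

**Lemma 2.6.** *Let $G:\mathbb F_2^m\to[-1,1]$ and $\delta,\delta'>0$. From random coins alone one can list $\mathrm{poly}(1/\delta,\log(1/\delta'))$ decoders, each with a test. Each test and each decoder call makes that many nonadaptive queries to $G$. Each of the following holds with probability at least $1-\delta'$.*

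*(i) Every decoder that passes its test has an associated vector $w$, and on every input $\lambda$ it returns $\langle\lambda,w\rangle$ with probability at least $3/4$.*

*(ii) A given $w$ with $\hat G(w)\ge\delta$ is associated with some decoder that passes.*

*Proof of Proposition 2.2(b).* Put $\beta=\max\{2,1.1\alpha\}$ and $M=\varepsilon^{-2}$. Scale the threshold to $0.99$. The players round their coordinates to a grid of spacing $1/\mathrm{poly}(K)$, which changes the norm of $z=x-y$ by at most $0.01$. It now suffices to distinguish $\|z\|\le1$ from $\|z\|>\beta+0.3$.

A coordinate of $g_M=\min\{g,M\}$ is determined by $\mathrm{poly}(K)$ equality tests. So either player, or a referee, can read it with error $\delta'$ at a cost of $\mathrm{poly}(K)\log(1/\delta')$ bits. The following steps run in parallel, and are amplified so that all succeed with probability at least $2/3$.

**Step 1.** Estimate $\min\{\|z\|_2^2,4\}$ within $\varepsilon^2$, using Euclidean sketches [KOR00] at $\mathrm{poly}(K)$ thresholds. If the estimate exceeds 2, answer "far". We may thus assume $\|z\|_2\le2$.

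**Step 2.** Let $G_{j,\tau}(\lambda)=g_1(j,\lambda,\tau,0)^2-g_1(j,\lambda,\tau,1)^2$. Then
$$\langle g_1^2,T_w-\bar T_w\rangle=\mathbb E_j\,\hat G_{j,h_j(w)}(w).$$
For a visible $w$, this Fourier coefficient is at least $\varepsilon^4/2$ for at least an $\varepsilon^4/2$ fraction of the $j$. Sample $\mathrm{poly}(K)$ indices $j$, and apply Lemma 2.6 to $G_{j,\tau}$ for every $\tau$. The passing decoders give parity-query access to a list $\Gamma$ of $\mathrm{poly}(K)$ items that contains the support of $\gamma'$ from Lemma 2.5, if $\|z\|\le1$.

**Step 3.** Through each decoder, run the algorithms for $W$ to get an estimate $\tilde W(w)\in[W(w),\beta W(w)]$. This is done for all decoders, and those that fail their tests are discarded at the end.

**Step 4.** Consider all $\gamma\ge0$ on $\Gamma$ with $\sum\gamma_w\le1$. With $\phi(a,b)=a^2-(a-b)_+^2$,
$$R(\gamma):=\|(g-T_\gamma)_+\|_2^2=\|z\|_2^2-\int\phi(g,T_\gamma).$$
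Replacing $g$ by $g_M$ changes the integrand by at most $2g^2/M$, and the integral by at most $8\varepsilon^2$. The new integrand lies in $[0,2M]$ and is $2M$-Lipschitz in $\gamma$ for the $\ell_1$ norm.

By Hoeffding's inequality and a net, $\mathrm{poly}(K)$ random coordinates give estimates $\tilde R(\gamma)\ge0$ within $O(\varepsilon^2)$ of $R(\gamma)$ for all $\gamma$ at once. At each sampled coordinate, $T_w$ is computed from $1+\log_2N$ parities of $w$.

**Decision.** Let
$$v=\min_\gamma\Big\{\sum_w\tilde W(w)\gamma_w+K\tilde R(\gamma)^{1/2}\Big\}.$$
By the definition of the norm, $v\ge\|z\|-O(K\varepsilon)$. If $\|z\|\le1$, Lemma 2.5 gives $v\le\beta+O(K\varepsilon)$. For small $c$ both errors are at most $0.1$, so we answer "close" exactly when $v\le\beta+0.1$.

Only Step 3 is adaptive, and it takes $k$ rounds. The total cost is $s\cdot\mathrm{poly}(K,\log s)$. For $k=1$ the coins determine all coordinates read, so the protocol is a sketch. $\square$

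## 3 Metrics on Short Strings

**Theorem 3.1.** *For every $W:\{0,1\}^\ell\to[1,K]$ there is a finite metric space $\mathcal M$ with $\log|\mathcal M|\le\mathrm{poly}(\ell,K)$ such that for all $\alpha\ge1$, $0<\varepsilon<1$ and $1\le k\le\infty$:*

*(a) $Q_k(W,\alpha)\le O(C_k(\mathcal M,\alpha))$.*

*(b) $C_k(\mathcal M,(1+\varepsilon)\alpha)\le(Q_k(W,\alpha)+1)\cdot\mathrm{poly}(K,\log\ell,1/\varepsilon)$.*

### 3.1 The Metric

**The code.** Put $h=\max\{K,\lceil\log_2\ell\rceil\}$, $v=\lceil\log_h\ell\rceil$ and $D=2v(h-1)\le2h^2$. Let $p\in[h^C,2h^C]$ be prime, for a large absolute constant $C$. Let $J=\mathbb F_p^v$ and $n=|J|\le\mathrm{poly}(\ell,K)$.

A *codeword* is a polynomial $c:J\to\mathbb F_p$ of total degree at most $D$. Distinct codewords agree on at most a $D/p$ fraction of $J$. Identify $[\ell]$ with a subset of the grid $\{0,\dots,h-1\}^v$. Put $W(c)=W(u)$, where $u_i=\mathbf 1[c(i)\ne0]$.

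**The group.** We use the following result of Lubotzky, Phillips and Sarnak [LPS88]. Let $P,q\equiv1\pmod4$ be distinct primes, with $q>2\sqrt P$ and $P$ a square modulo $q$. Then $V=\mathrm{PSL}_2(\mathbb F_q)$ has $(P+1)/2$ generators with no relation shorter than $2\log_Pq$. Their $(P+1)$-regular Cayley graph has all nontrivial eigenvalues at most $2\sqrt P$ in absolute value.

Given $P$, let $q$ be the least prime congruent to 1 modulo $4P^{2K}$. Quadratic reciprocity gives the hypothesis, and there is no relation of length at most $4K$. Put $\lambda=P^{-1/3}$. By Linnik's theorem, $|V|\le\lambda^{-\theta}$ for an integer $\theta=O(K)$ independent of $P$. Now choose $P\in[n^{66\theta},2n^{66\theta}]$. Then
$$\lambda\le n^{-22\theta},\qquad|V|\le\lambda^{-\theta},\qquad\log|V|=O(K^2\log n).\tag{2}$$

Name $p$ of the generators $t_a$, for $a\in\mathbb F_p$. Call the remaining generators and their inverses *pads*. An element $g$ of word length $|g|\le2K$ has a unique reduced word of length at most $2K$. Erasing its pads gives an element $\pi(g)$ of the free group on the symbols $t_a$. If $|g|+|g'|\le2K$, then $\pi(gg')=\pi(g)\pi(g')$.

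**The distance.** Let $\mathcal M=V^J$, and call the coordinates *rows*. An *explanation* of a pair $(x,y)$ consists of an integer $m\in[1,K]$ and a formal word $\omega=c_1^{\pm1}\cdots c_\nu^{\pm1}$ in codewords, possibly empty. It *explains* row $j$ if
$$|x_j^{-1}y_j|\le2m\qquad\text{and}\qquad\pi(x_j^{-1}y_j)=t_{c_1(j)}^{\pm1}\cdots t_{c_\nu(j)}^{\pm1},$$
with the same signs as in $\omega$. Its cost is
$$\max\Big\{m,\sum_iW(c_i)\Big\}+p\cdot\Pr_j[\text{row }j\text{ is not explained}].$$
For $x\ne y$, let $d(x,y)$ be the minimum of $K$ and the least cost of an explanation. Reducing the word $\omega$ does not increase the cost.

For a table $c:J\to\mathbb F_p$, let $\mu_c$ be the distribution in which $x$ is uniform and $y_j=x_jb_jt_{c(j)}$, with independent uniform pads $b_j$.

**Lemma 3.2.** *The function $d$ is a metric. For a codeword $c$, every pair in the support of $\mu_c$ has distance $W(c)$.*

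*Proof.* Inverting words gives symmetry. For the triangle inequality, it suffices to consider two explanations with total cost below $K$. Add their integers $m$ and concatenate their words. A row explained by both remains explained.

On the support of $\mu_c$, the explanation $(1,c)$ costs $W(c)$, and none with the word $c$ costs less. Any other reduced word of cost below $K$ would have fewer than $K$ letters. On all but a $K^2D/p$ fraction of the rows, the distinct codewords among $c,c_1,\dots,c_\nu$ take distinct values. These rows are not explained, so the cost is at least $p-K^2D>K$, a contradiction. $\square$

### 3.2 The Protocol

We use the low-degree test of Rubinfeld and Sudan [RS96]. If $f:J\to\mathbb F_p$ satisfies
$$\sum_{i=0}^{D+1}(-1)^i\binom{D+1}{i}f(a+ib)=0$$
for all but a fraction $\delta<1/(2(D+2)^2)$ of the pairs $(a,b)$, then $f$ is $2\delta$-close to a codeword. Any symbol of that codeword can then be recovered with probability $3/4$ by interpolating $D+1$ values on a random line.

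*Proof of Theorem 3.1(b).* An equality test handles the case $x=y$. Reading a row costs $O(\log|V|)$ bits. For $i\le K$, let $f_i(j)$ be the subscript of the $i$th letter of the reduced word $\pi(x_j^{-1}y_j)$, or 0 if this is undefined. Put $\varepsilon'=\varepsilon/3$, and perform the following steps in parallel.

1. Apply the low-degree test $O(D^2\log K)$ times to each $f_i$. With high probability, every $f_i$ that passes gives oracle access to a nearby codeword $\tilde c_i$.
2. Through this oracle, estimate $W(\tilde c_i)$ from above within a factor $(1+\varepsilon')\alpha$.
3. Read $O(p^2K/\varepsilon^2)$ random rows, and decode every $\tilde c_i$ at them.

Consider the explanations $(m,\tilde c_1^{\pm1}\cdots\tilde c_\nu^{\pm1})$ for which $f_1,\dots,f_\nu$ passed. There are at most $K2^{K+1}$ of them, so Step 3 estimates the second term of each cost within $\varepsilon'$. Let $\tilde d$ be the minimum of $K$ and the estimated costs. Then $\tilde d\ge d-\varepsilon'$.

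If $d<K$, take an optimal reduced explanation, with codewords $c_1,\dots,c_\nu$. On every explained row where its distinct codewords take distinct values, $f_i(j)=c_i(j)$. Thus $f_i$ is $(K+K^2D)/p$-close to $c_i$ for each $i\le\nu$. For large $C$, these tables all pass with high probability, and $\tilde c_i=c_i$. So in all cases
$$d-\varepsilon'\le\tilde d\le(1+\varepsilon')\alpha d+\varepsilon'.$$
Since nonzero distances are at least 1, this decides every threshold with approximation $(1+\varepsilon)\alpha$. Only Step 2 is adaptive, and it takes $k$ rounds. $\square$

### 3.3 The Lower Bound

**Lemma 3.3.** *Consider a deterministic $k$-message protocol on $\mathcal M\times\mathcal M$ with $s\le n$ bits. There is a randomized $k$-round algorithm that makes $O(s)$ queries to a table $c:J\to\mathbb F_p$ and, for every $c$, reproduces the distribution of the protocol's answer on $\mu_c$ within $1/50$.*

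*Proof.* The distribution $\mu_c$ has density $\prod_j\kappa_j(x_j,y_j)$ with respect to the uniform distribution, where $\kappa_j$ depends only on $c(j)$. Each $\kappa_j$ has average 1 in either variable. As an operator on $L_2(V)$, the kernel $\kappa_j-1$ has norm at most
$$\frac{2\sqrt P+2p}{P+1-2p}\le\lambda.$$

We maintain a set $F\subseteq J$ of *free* rows. A distribution on $V^J$ is *$\Delta$-dense* if for every $U\subseteq F$ its marginal on $U$ has density at most $\Delta^{|U|}$. Set $\Delta=n^{4\theta}$. For a distribution $Y$ and a set $I\subseteq F$, let $Z_I(x)=\mathbb E_{y\sim Y}\prod_{j\in I}\kappa_j(x_j,y_j)$. Let $Y^{x,I}$ be $Y$ reweighted by this product.

**Claim.** *Suppose $X$ is $\Delta$-dense and $Y$ is 2-dense. Then $\mathbb E_{x\sim X}|Z_F(x)-1|\le n^{-4}$. Moreover, with probability at least $1-2n^{-4}$ over $x\sim X$, for every $I\subseteq F$ we have $Z_I(x)\ge1/2$ and $Y^{x,I}$ is $\Delta$-dense on $F\setminus I$.*

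For disjoint $T,U\subseteq F$ and $a\in V^U$, define
$$S_{T,U,a}(x)=|V|^{|U|}\,\mathbb E_{y\sim Y}\Big[\mathbf 1[y_U=a]\prod_{j\in T}\big(\kappa_j(x_j,y_j)-1\big)\Big].$$
The density of $Y$ on $T\cup U$ is at most $2^{|T|+|U|}$, and $|\kappa_j-1|$ has average at most 2 over $y_j$. Hence $|S_{T,U,a}|\le4^{|T|}2^{|U|}$ pointwise. By the operator bound, the $L_2$ norm of $S_{T,U,a}$ over uniform $x_T$ is at most $\lambda^{|T|}2^{|T|+|U|}$. So
$$\mathbb E_{x\sim X}|S_{T,U,a}|\le(2\Delta\lambda)^{|T|}2^{|U|}.$$

Let $R(x)$ be the sum of $|S_{T,U,a}(x)|$ over all triples with $T\ne\emptyset$ and $|T|\ge2\theta|U|$. For $|T|=\tau$ there are at most $n^\tau$ choices of $T$ and $(2n)^\tau$ choices of $U$. By (2), there are at most $\lambda^{-\tau/2}$ choices of $a$. Thus
$$\mathbb E_{x\sim X}R(x)\le\sum_{\tau\ge1}\big(8n^2\Delta\sqrt\lambda\big)^\tau\le n^{-4}.$$

Expanding the product gives $|Z_I-1|\le R$ for every $I$. With probability at least $1-2n^{-4}$ we have $R(x)\le1/2$. In that case, for nonempty $U\subseteq F\setminus I$, the density of $Y^{x,I}$ at $a\in V^U$ is
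$$\frac1{Z_I}\sum_{T\subseteq I}S_{T,U,a}\le2\Big(\frac12+2^{|U|}(4n+1)^{2\theta|U|}\Big)\le\Delta^{|U|}.$$
Here we used the pointwise bound for the terms with $|T|<2\theta|U|$. This proves the claim.

**The simulation.** We refine the protocol so that each speaker announces some extra information. Given the refined history, the law of $(x,y)$ will be proportional to $X(x)Y(y)\prod_{j\in F}\kappa_j$, where $X,Y$ are known to the algorithm. The next speaker's distribution will be $\Delta$-dense and the listener's 2-dense. Initially $F=J$ and both are uniform.

Suppose Alice speaks. For each message, partition the inputs that send it as follows. Condition $X$ on the inputs that remain. Choose an inclusion-maximal $I\subseteq F$, possibly empty, for which some value of $x_I$ has density at least $2^{|I|}$. Split off the remaining inputs with this value, and repeat. By maximality, each part is 2-dense on $F\setminus I$. In the refined protocol Alice announces her part.

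The algorithm samples $x\sim X$, takes its part, and queries $c$ on the corresponding set $I$, in one round. It conditions $X$ on the part, replaces $Y$ by $Y^{x,I}$, and removes $I$ from $F$. Since $x_I$ is constant on the part, the conditional law keeps its form. The algorithm aborts if $Z_I(x)<1/2$ or if the new $Y$ is not $\Delta$-dense. Otherwise the invariant holds with the roles exchanged. The final answer is sampled in the same way, without queries.

The true marginal of $x$ is proportional to $X(x)Z_F(x)$. By the claim, it is within $2n^{-4}$ of $X$, and a step aborts with probability at most $2n^{-4}$. There are at most $n+1$ steps, so the total error is below $1/100$.

**The number of queries.** Let $\Phi(X)\ge0$ be the base-2 logarithm of the largest density of $X$ on the free rows, and define $\Phi(Y)$ likewise. Both start at 0.

Suppose that the sampled message has probability $\mu$ under $X$. Suppose also that a fraction $\rho$ of its mass remained when the sampled part was split off. Then $\Phi(X)$ increases by at most
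$$\log(1/\mu)+\log(1/\rho)-|I|.$$
The expectation of $\log(1/\mu)$ is at most the expected message length. The expectation of $\log(1/\rho)$ is at most $\int_0^1\log_2(1/t)\,dt<2$.

Because each $\kappa_j$ averages to 1 and $Z_I\ge1/2$, the quantity $\Phi(Y)$ increases by at most 1. In an aborting step we leave $Y$ unchanged, so $\Phi(Y)$ does not increase. Summing over the at most $s$ messages gives $\mathbb E\sum|I|\le4s$. Stopping after $400s$ queries adds error at most $1/100$. $\square$

The next lemma follows the multiquadratic extension argument of Aaronson and Wigderson [AW09]. It is proved in Appendix B.

**Lemma 3.4.** *Given $u\in\{0,1\}^\ell$, let $c$ be a uniform codeword whose values on the grid are $u$, padded with zeros. Any $k$-round algorithm making $T$ queries to $c$ can be simulated exactly by a randomized $k$-round algorithm making at most $T$ queries to $u$.*

*Proof of Theorem 3.1(a).* Take an $s$-bit protocol for threshold $r$. If $s>n$, simply query all $\ell\le n$ bits. Otherwise, by Lemma 3.2, running the protocol on $\mu_c$ for the codeword $c$ of Lemma 3.4 distinguishes $W(u)\le r$ from $W(u)>\alpha r$. Sample its coins, then apply Lemmas 3.3 and 3.4. This gives a $k$-round algorithm with $O(s)$ queries and error at most $1/3+1/50$, which we amplify in parallel. $\square$

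## 4 Separations Between Protocol Types

**Corollary 4.1.** *Fix $k\ge1$. For every $K\ge8$ and all large $n$, there are a normed space and a metric space on $\mathrm{poly}(n,K)$-bit strings, each with the following properties. Approximation 3 is achieved with $k+1$ messages and $\mathrm{poly}(K,\log n)$ bits. Every $k$-message protocol with approximation below $K/2$ needs $\Omega(n)$ bits for some threshold. The constants depend on $k$.*

*Proof.* Let $u$ encode two maps $f_A,f_B:[n]\to[n]$, where we may assume $n$ is a power of 2. Starting from 1, apply them alternately $k+1$ times, beginning with $f_A$. Let $W(u)\in\{1,K\}$ record the parity of the bits of the result. It is computed in $k+1$ rounds of $\log_2 n$ queries each.

Nisan and Wigderson [NW93] proved that if Alice holds $f_A$ and Bob holds $f_B$, then $\Omega(n/k^2-k\log n)$ bits are needed when Bob starts and there are $k+1$ messages, the last of which announces the answer.

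A protocol for $W^\oplus$ can be run on the shares $(f_A,0)$ and $(0,f_B)$ in either order. So $C_k(W^\oplus,\alpha)=\Omega_k(n)$ for $\alpha<K$, whichever player starts. The same bound follows for $Q_k(W,\alpha)$, by converting rounds to messages. Apply Proposition 2.2 and Theorem 3.1. $\square$

**Corollary 4.2.** *For every $K\ge8$ and all large $n$, there are a normed space and a metric space on $\mathrm{poly}(n,K)$-bit strings, each with the following properties. Approximation 3 is achieved by a two-way quantum protocol with public coins and $\mathrm{poly}(K,\log n)$ qubits. Every classical two-way protocol with approximation below $K/2$ needs $\tilde\Omega(n^{1/4})$ bits for some threshold.*

*Proof.* Take $n$ to be a power of 2, and let $H$ be the normalized Hadamard matrix. For $u=(u_1,u_2)\in\{\pm1\}^{2n}$, put $\mathrm{forr}(u)=\langle Hu_1,u_2\rangle/n$ and $\zeta=1/(400\ln n)$. Girish, Raz and Tal [GRT19] proved that distinguishing $\mathrm{forr}\ge2\zeta$ from $\mathrm{forr}\le\zeta$ on XOR-shared inputs needs $\tilde\Omega(n^{1/4})$ classical bits.

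Let $W$ be 1 in the first case, $K$ in the second, and linear in $\mathrm{forr}$ between them. The lower bounds follow as in Corollary 4.1.

A quantum algorithm with $O(1)$ queries accepts with probability $(1+\mathrm{forr}(u))/2$ [AA15]. So $\mathrm{poly}(K,\log n)$ quantum queries estimate $W$ from above within a factor $1.1$. Use this estimator in Step 3 of Section 2.3 and in Step 2 of Section 3.2.

To implement its queries, amplify the decoders and fix their coins so that they are correct on all $2n$ bits at once. Each decoded bit is then a deterministic function of its index, Alice's input, and a message of $\mathrm{poly}(K,\log n)$ bits from Bob. As in [BCW98], Alice sends the index register and Bob returns it with this message appended. Alice applies the query, and a second exchange erases the message. $\square$

## A Open Problems and Discussion

1. *Do the separations of Section 4 hold for norms of polynomial dimension?*

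   The dimension in Section 2 is exponential in the parameter $t$ of Lemma 2.4, which is itself very large. The spaces of Section 3 have short descriptions, but are not normed.

2. *Is the extra message in Theorem 2.1(c) needed?*

   Removing it would separate one-way protocols from sketches for norms. Our constructions do not give this separation, because their one-message protocols are already sketches.

## B Proofs from Sections 2 and 3

*Proof of Lemma 2.6.* Choose uniform $\mu_1,\dots,\mu_a\in\mathbb F_2^m$, where $2^a$ is a large constant times $\delta^{-2}$. For nonempty $I\subseteq[a]$, the sums $\mu_I=\sum_{i\in I}\mu_i$ are uniform and pairwise independent. For each $b\in\mathbb F_2^a$, let $D_b(\lambda)$ be 1 if
$$\sum_{I\ne\emptyset}G(\lambda+\mu_I)(-1)^{\sum_{i\in I}b_i}<0,$$
and 0 otherwise.

Suppose $\hat G(w)\ge\delta$ and $b_i=\langle\mu_i,w\rangle$ for all $i$. Each term then has mean $(-1)^{\langle\lambda,w\rangle}\hat G(w)$. By Chebyshev's and Markov's inequalities, with probability $0.99$ the function $D_b$ is $0.001$-close to $\langle\cdot,w\rangle$.

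The test estimates the probability that $D_b(\lambda)+D_b(\lambda')\ne D_b(\lambda+\lambda')$, and passes if the estimate is at most $0.01$. This probability is at least the distance of $D_b$ from the linear functions, and at most three times that distance [BLR93, O'D14]. So with high probability the correct $D_b$ passes, and every passing $D_b$ is $0.02$-close to a unique linear function.

The decoder evaluates that linear function as $D_b(\lambda+\mu)+D_b(\mu)$ for a fresh uniform $\mu$. Repeat the construction $O(\log(1/\delta'))$ times, and amplify the tests enough for a union bound. $\square$

*Proof of Lemma 3.4.* Let $\delta_i$ be the Lagrange polynomial of the grid point $i$. Its total degree is $D/2$. For a set $A\subseteq J$, choose grid points $S$ that index a basis of the column space of the matrix $(\delta_i(a))_{a\in A,\,i}$. Then $|S|\le|A|$.

For $i\notin S$, subtracting from $\delta_i$ a combination of the $\delta_{i'}$ with $i'\in S$ gives a polynomial $m_i$ that vanishes on $A$ and has $m_i(i)=1$. The product $\delta_im_i$ is a codeword. It equals 1 at $i$, and vanishes on $A$ and on the rest of the grid. Adding multiples of these codewords shows that the law of $c|_A$ depends only on the grid values in $S$.

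When $A$ grows, independent columns remain independent, so $S$ can be extended. In each round the simulator adds the new queries to $A$, extends $S$, and reads $u$ on the new points of $S$. It then samples the new answers conditionally on the earlier ones. $\square$
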